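\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\setlist{nolistsep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Kexp}{\mathcal{K}_{\exp}}
\newcommand{\lam}{\overline{\lambda}}
\def\diff{\mathop{}\!\mathrm{d}}

\title{\bf Joint Price and Assortment Decisions Under the Markov Chain Choice Model: A Short Proof by Sales Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with limited resources must decide over time which products to offer and what to charge for them.
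Kleywegt and Shao (2022) showed that, under the Markov chain (MC) choice model, the deterministic version of this problem is equivalent to a small convex conic program.
They also showed that one price vector is optimal for the whole horizon, and that one assortment suffices when no resource is limited.
Their proof uses several intermediate problems, conic duality, and an inductive analysis of an algorithm that recovers the assortments.
We give a short elementary proof.
We treat the planned sales of each product as a quota, and offer the product until its quota is sold.
A single comparison shows that no quota is left unsold.
All three results follow, together with the efficient recovery of at most $J+1$ nested assortments for $J$ products.
\end{abstract}

%--------------------------------------------------
\section{Introduction}
\label{sec:introduction}

Prices and availability are the two main controls with which a seller rations capacity.
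A hotel, for instance, can protect its rooms on a busy night by raising a rate or by closing it.
Either action diverts guests to other rates, so the decisions for different products cannot be separated.
The resulting problem is nonconvex in the prices, combinatorial in the assortment, and infinite dimensional when both may vary over time.

\citet{ks2022} solved the deterministic form of this problem under the Markov chain (MC) choice model, with resource constraints and price bounds.
Their main result has three parts:
\begin{enumerate}[label=(\roman*)]
\item the problem is equivalent to a small convex conic program, from whose solution an optimal policy can be recovered efficiently;
\item some optimal policy never changes its prices;
\item without resource constraints, some optimal policy changes neither its prices nor its assortment.
\end{enumerate}
The main difficulty is to show that the sales planned by the conic program can be produced by actual assortments.

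This paper gives a short proof of all three parts (Theorem~\ref{thm:main}).
Give each product its planned sales as a quota, and offer it until the quota is sold or time runs out.
By construction, no product sells more than planned.
In the MC model, fewer sales leave more customers searching, so every product is visited at least as often as planned.
A product with unsold quota would have been available at each of these visits, and the planned visits already suffice to sell its quota.
Hence every quota is sold.
The formal version of this argument (Lemma~\ref{lem:quota}) is about as long as this paragraph.
The rest of the proof uses only that the feasible set of the conic program is compact and convex.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering
{\small
\begin{tabular}{p{0.19\textwidth} || p{0.42\textwidth} | p{0.29\textwidth}}
\hline
Step & \citet{ks2022} & This Paper \\
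\hline\hline
Recovery of assortments & Induction showing that every iterate is balanced and every step size lies in $[0,1]$, followed by telescoping identities & One comparison, made after the algorithm has stopped \\
\hline
Existence of an optimum & Conic duality, with a strictly feasible dual point & Compactness \\
\hline
Constant prices & Averaging within assortments, then across assortments & One average in a convex set \\
\hline
Constant assortment & A separate linear programming argument & Immediate from the first row \\
\hline
\end{tabular}
}
\caption{The steps of the original proof and their replacements.}
\label{tab:compare}
\end{table}

The closest earlier works are \citet{ks2022} and \citet{ft2017}.
The theorem, the conic program and the price formula belong to the former, whose recovery algorithm is adapted from the latter.
Our algorithm is a rescaled form of that one and returns the same output (Remark~\ref{rmk:same}).
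The contribution here is the proof.
We cap each step by the time that remains, so the output is automatically a valid schedule, and nothing has to be proved about the feasibility of intermediate iterates.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} states the model.
Section~\ref{sec:joint} gives the quota lemma and solves the static problem.
Section~\ref{sec:network} proves the main theorem, and Section~\ref{sec:conclusion} concludes.
The two lemmas are proved in the Appendix.
Optimization problems keep the names that they have in \citet{ks2022}.

%--------------------------------------------------
\section{Related Literature}
\label{sec:literature}

\emph{\underline{Assortment Planning \& Network Revenue Management}:}
The MC model was analyzed by \citet{bgg2016}.
For fixed prices, \citet{ft2017} reduced the choice-based linear program, which has one variable per assortment, to a small linear program.
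They identified the extreme points of the underlying polytope with assortments, and gave an algorithm that recovers a mixture of assortments.
The existence of such a mixture also follows from the extreme points and Carath\'eodory's theorem, although this alone gives neither nested assortments nor an algorithm.
More generally, \citet{fr2012} split the occupancy measure of a randomized policy in a Markov decision process into those of deterministic policies.
We use none of these results.

\emph{\underline{Price Optimization}:}
That time averaging yields constant prices in a deterministic pricing problem is a classical idea \citep{gvr1994}.
\citet{dst2019} studied pricing under the MC model.
The exponential cone formulation, with revenue variables in place of prices, comes from \citet{sk2020}, and \citet{ks2022} extended it to joint decisions.
The fact that fewer sales imply more visits also appears in the latter paper, where it bounds the step size at each stage of the induction.
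We apply it once, to the total sales.

\emph{\underline{Quotas and Stockouts}:}
Using planned sales as booking limits is a standard control; see \citet{bacs2018}, who also study policies that never reopen a closed product.
Our algorithm traces the fluid stockout process of the inventory literature \citep[see, e.g.,][]{sus2024}, and \citet{zmt2025} obtain stocking quantities from the solution of a fluid approximation.
The probability matching of \citet{giu2020} and the sub-assortment sampling of \citet{fns2025} also mix subsets of an assortment to meet sales targets.
These two procedures apply to all weakly substitutable choice models, but require each target to be at most the choice probability under the starting assortment.
Our quotas need not satisfy that requirement.

\begin{remark}
Suppose that every customer buys product 1 if it is offered, and otherwise buys product 2 if it is offered.
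The quotas $(1/2,1/2)$ are met by offering both products to half of the customers and only product 2 to the rest.
Yet product 2 has no sales under the starting assortment.
\end{remark}

%--------------------------------------------------
\section{Markov Chain Choice Model}
\label{sec:model}

Let $\J$ be a set of $J$ products.
The seller picks an assortment $\A \subseteq \J$ and a price vector $x$ in the bounded box $\X := \prod_{j \in \J} [\underline{x}_j, \overline{x}_j]$.
A customer starts at product $j$ with probability $\theta_j$.
On each visit to an offered product $j$, she buys it with probability
\[
Q_j(x_j) \ := \ \exp(\alpha_j - \beta_j x_j), \qquad \text{where } \beta_j > 0 .
\]
If she does not buy $j$, she moves to product $i$ with probability $\rho_{ji}$, and leaves with the remaining probability.
Inequalities between vectors or matrices are componentwise.
We assume:
\begin{enumerate}
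\item $\theta$ is a probability vector and $\rho \geq 0$;
\item the series $\sum_{n \geq 0} \rho^n$ converges;
\item $Q_j(x_j) \leq 1$ for all $x \in \X$ and $j \in \J$.
\end{enumerate}

\begin{remark}
\citet{ks2022} state the second assumption as nonsingularity of $I-\rho$, and use it in the form above (their Remark 3.1).
For transition probabilities the two forms are equivalent.
Indeed, the entries of $\rho^n$ are at most $1$, so if $I-\rho$ is nonsingular, the nondecreasing partial sums $(I-\rho)^{-1}(I-\rho^n)$ are bounded.
Conversely, the series is an inverse of $I-\rho$ whenever it converges.
\end{remark}

The expected visits $v$ and the expected sales $d$ per customer satisfy $v = \theta + \rho^\top (v-d)$.
Solving for $v$ gives the equivalent equation
\begin{equation}
v \ = \ H(d) \ := \ \sum_{n \geq 0} (\rho^\top)^n \theta \ - \ \sum_{n \geq 1} (\rho^\top)^n d .
\tag{$\mathsf{Balance}$}\label{eqn:balance}
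\end{equation}
Since $\rho \geq 0$, \emph{the map $H$ is affine and nonincreasing}.

For $x \in \X$ and $a \in [0,1]^J$, the system
\begin{equation}
v = H(d), \qquad d_j = a_j Q_j(x_j) v_j \quad \forall \ j \in \J
\label{eqn:system}
\end{equation}
reduces to $v = \theta + Bv$, where $B := \rho^\top \operatorname{diag}(1 - a_j Q_j(x_j))$.
As $0 \leq B \leq \rho^\top$, it has the unique solution $v = \sum_{n \geq 0} B^n \theta$, which is nonnegative and continuous in $x$.
When $a_j = \mathbf{1}(j \in \A)$, we denote the solution $(v,d)$ by $(V^{\A}(x), P^{\A}(x))$.
The numbers $P_j^{\A}(x)$ are the choice probabilities of the MC model.

%--------------------------------------------------
\section{Static Optimization of Price and Assortment}
\label{sec:joint}

Let $\psi_j$ be the unit cost of product $j$.
We record visits, sales and revenues in one vector, and write profit as a linear function of that vector:
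\[
z^{\A}(x) := \Big( V^{\A}(x), \ P^{\A}(x), \ \big(x_j P_j^{\A}(x)\big)_{j \in \J} \Big),
\qquad
f(v,d,u) := \sum_{j \in \J} (u_j - \psi_j d_j).
\]
The static problem is
\begin{equation}
\max \ \big\{ f(z^{\A}(x)) \ : \ \A \subseteq \J, \ x \in \X \big\}.
\tag{$\mathsf{SP}_1$}\label{eqn:sp1}
\end{equation}
Its conic counterpart is
\begin{align}
\max_{v,\,d,\,u} \quad & f(v,d,u) \tag{$\mathsf{SP}_3$}\label{eqn:sp3} \\
\text{s.t.} \quad & v \ = \ \theta + \rho^\top (v-d) \nonumber \\
& (v_j, \ d_j, \ \beta_j u_j - \alpha_j d_j) \ \in \ \Kexp && \forall \ j \in \J \nonumber \\
& \underline{x}_j d_j \ \leq \ u_j \ \leq \ \overline{x}_j d_j && \forall \ j \in \J \nonumber
\end{align}
where
\[
\Kexp := \{ (c_1,c_2,c_3) : c_1, c_2 > 0, \ c_3 \leq c_2 \ln(c_1/c_2) \} \ \cup \ \{ (c_1,0,c_3) : c_1 \geq 0, \ c_3 \leq 0 \}
\]
is the standard exponential cone, a closed convex set.
Let $\C$ be the feasible set of (\ref{eqn:sp3}).
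The first lemma rewrites its definition in terms of prices.

\begin{lemma}
\label{lem:set}
A point $(v,d,u)$ belongs to $\C$ if and only if, for some $x \in \X$,
\begin{equation}
v = H(d), \qquad 0 \leq d_j \leq Q_j(x_j) v_j, \qquad u_j = x_j d_j \qquad \forall \ j \in \J .
\label{eqn:plan}
\end{equation}
In that case one may take
\begin{equation}
x_j = u_j / d_j \ \text{ if } d_j > 0, \qquad x_j = \underline{x}_j \ \text{ if } d_j = 0 .
\label{eqn:price}
\end{equation}
The set $\C$ is compact and convex, and contains $z^{\A}(x)$ for all $\A \subseteq \J$ and $x \in \X$.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:set}.
\end{proof}

To turn a point of $\C$ into assortments, we offer each product until its quota $d_j$ is sold.
In the algorithm below, $s$ is the vector of unsold quotas and $m$ is the fraction of customers still to come.

\medskip
\begin{algorithm}[H]
\caption{Selling to Quota}
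\label{algo:quota}
\DontPrintSemicolon
\textbf{Initialization}: Given $x \in \X$ and $d \geq 0$, put $s = d$, $m = 1$ and $k = 1$.\;
\textbf{Step 1}: Let $\A_k = \{ j : s_j > 0 \}$, and let $w_k$ be the largest $w \leq m$ with $w P^{\A_k}(x) \leq s$.\;
\textbf{Step 2}: Replace $s$ by $s - w_k P^{\A_k}(x)$ and $m$ by $m - w_k$.\;
\textbf{Step 3}: If $m = 0$, put $K = k$ and stop. Otherwise repeat from Step 1 with $k+1$ in place of $k$.\;
\end{algorithm}
\medskip

\begin{lemma}[Every quota is sold]
\label{lem:quota}
Suppose that $(v,d,u)$ and $x \in \X$ satisfy (\ref{eqn:plan}).
Then Algorithm~\ref{algo:quota} returns $K \leq J+1$ assortments $\A_1 \supsetneq \dots \supsetneq \A_K$ and positive weights $w_1, \dots, w_K$ that sum to $1$, and
\[
(v,d,u) \ = \ \sum_{k=1}^K w_k \, z^{\A_k}(x).
\]
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:quota}.
\end{proof}

The two lemmas settle the static problem.

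\begin{theorem}
\label{thm:static}
Problems (\ref{eqn:sp1}) and (\ref{eqn:sp3}) attain the same optimal value.
If $z^* = (v^*,d^*,u^*)$ is optimal for (\ref{eqn:sp3}), then the assortment $\{ j : d_j^* > 0 \}$ and the prices $x^*$ given by (\ref{eqn:price}) are optimal for (\ref{eqn:sp1}).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:set}, a maximizer $z^*$ exists, and $f(z^{\A}(x)) \leq f(z^*)$ for all $\A$ and $x$.
By Lemma~\ref{lem:quota}, $f(z^*)$ is an average, with positive weights, of the numbers $f(z^{\A_k}(x^*))$.
Each of them therefore equals $f(z^*)$.
In particular this holds for $\A_1 = \{ j : d_j^* > 0 \}$.
\end{proof}

\begin{remark}
Theorem 4.3 of \citet{ks2022} describes the assortment by $a_j^* = d_j^* / (Q_j(x_j^*) v_j^*)$, with $a_j^* = 0$ if $d_j^* = 0$.
Whenever $a^*$ is binary, it is the indicator of the assortment above.
With ties it can be fractional: if $J = 1$, $\rho = 0$ and $\underline{x}_1 = \overline{x}_1 = \psi_1$, then every $a_1^* \in [0,1]$ arises from an optimal solution.
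Theorem~\ref{thm:static} covers such cases too.
\end{remark}

%--------------------------------------------------
\section{Network Revenue Management with Pricing}
\label{sec:network}

Now let $\R$ be a finite set of resources.
Resource $r$ has capacity $\varphi_r$, and a sale of product $j$ uses $\phi_{rj}$ units of it.
Customers arrive on $[0,T]$ at an integrable rate $\lambda(t) \geq 0$.
We exclude the trivial case without customers, so that $\lam := \int_0^T \lambda(t) \diff t > 0$.
A \emph{policy} is a measurable choice of $\A(t) \subseteq \J$ and $x(t) \in \X$ for $t \in [0,T]$.
The seller's problem is
\begin{align}
\max_{\A(\cdot),\,x(\cdot)} \quad & \int_0^T \lambda(t) \sum_{j \in \J} (x_j(t) - \psi_j) \, P_j^{\A(t)}(x(t)) \diff t
\tag{$\mathsf{CBP}_1$}\label{eqn:cbp1} \\
\text{s.t.} \quad & \int_0^T \lambda(t) \sum_{j \in \J} \phi_{rj} \, P_j^{\A(t)}(x(t)) \diff t \ \leq \ \varphi_r \qquad \forall \ r \in \R . \nonumber
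\end{align}
The corresponding conic program has $3J$ variables and $J$ exponential cones:
\begin{equation}
\max \ \Big\{ \lam f(v,d,u) \ : \ (v,d,u) \in \C, \quad \lam \sum_{j \in \J} \phi_{rj} d_j \leq \varphi_r \ \ \forall \ r \in \R \Big\}.
\tag{$\mathsf{RP}_2$}\label{eqn:rp2}
\end{equation}

\subsection{Constant Prices and the Conic Program}

Each $z = (v,d,u) \in \C$ defines a \emph{quota policy}, as follows.
Compute $x$ from (\ref{eqn:price}) and run Algorithm~\ref{algo:quota}.
The cumulative arrivals are continuous in time, so there are times $0 = t_0 < \dots < t_K = T$ with $\int_{t_{k-1}}^{t_k} \lambda(t) \diff t = \lam w_k$.
Charge $x$ throughout, and offer $\A_k$ between $t_{k-1}$ and $t_k$.
We can now prove the main result of \citet{ks2022}.

\begin{theorem}
\label{thm:main}
Problem (\ref{eqn:cbp1}) is feasible if and only if (\ref{eqn:rp2}) is feasible. In that case:
\begin{enumerate}[label=(\roman*)]
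\item The two problems attain the same optimal value, and the quota policy of any optimal solution of (\ref{eqn:rp2}) is optimal for (\ref{eqn:cbp1}).
\item This policy has a constant price vector and uses at most $J+1$ nested assortments. The assortments and their weights are found by solving at most $J+1$ linear systems of size $J \times J$.
\item If there are no resource constraints, it is also optimal to offer the first of these assortments, at the same prices, during the whole horizon.
\end{enumerate}
\end{theorem}

\begin{proof}
Define the \emph{mean} of a policy by
\[
\bar z \ := \ \frac{1}{\lam} \int_0^T \lambda(t) \, z^{\A(t)}(x(t)) \diff t .
\]
By linearity, the objective and the resource constraints of (\ref{eqn:cbp1}) are those of (\ref{eqn:rp2}) evaluated at $\bar z$.
The mean of any policy lies in $\C$, because it is an average of points of the compact convex set $\C$ (Lemma~\ref{lem:set}).
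Conversely, every point of $\C$ is the mean of its quota policy (Lemma~\ref{lem:quota}).
So both problems maximize the same linear function over the same compact set of means.
This proves the feasibility statement and (i).

Part (ii) follows from Lemma~\ref{lem:quota}, since each pass of the algorithm solves (\ref{eqn:system}) once.
Without resource constraints, (\ref{eqn:rp2}) is (\ref{eqn:sp3}) with the objective multiplied by $\lam$, so (iii) follows from Theorem~\ref{thm:static}.
\end{proof}

This completes the proof of the main result.
The next two subsections derive the other statements of \citet{ks2022} about the network problem.

\subsection{The Intermediate Problems}

The original proof passes through two more problems.
Each has the objective and the resource constraints of (\ref{eqn:rp2}), evaluated at a point $z$ built from its own variables:
\begin{enumerate}
\item In $(\mathsf{CBP}_2)$, one chooses $x \in \X$ and a probability distribution $(w^{\A})_{\A \subseteq \J}$. Here $z = \sum_{\A} w^{\A} z^{\A}(x)$.
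\item In $(\mathsf{RP}_1)$, one chooses $x \in \X$ and $a \in [0,1]^J$. Here $z = (v, d, (x_j d_j)_{j \in \J})$, where $(v,d)$ solves (\ref{eqn:system}).
\end{enumerate}
For a fixed $x$, the points $z$ that arise in either problem are exactly the solutions of the linear conditions (\ref{eqn:plan}).
They satisfy (\ref{eqn:plan}) by (\ref{eqn:system}) and linearity.
Conversely, given a solution of (\ref{eqn:plan}), Lemma~\ref{lem:quota} supplies the weights $w^{\A}$, and we can take $a_j = d_j/(Q_j(x_j) v_j)$, with $a_j = 0$ if $d_j = 0$.
Hence all four problems are feasible together and attain the same optimal value, and these conversions preserve feasibility and the objective value.
This gives Theorems 5.1, 5.3 and 5.5 and Lemmas 5.2 and 5.4 of \citet{ks2022}.

\begin{remark}
\label{rmk:same}
Let $s^{(k)}$ and $m_k$ be the values of $s$ and $m$ at the start of pass $k$.
The Dimension Reduction algorithm of \citet{ks2022} corresponds to Algorithm~\ref{algo:quota} through
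\[
\hat a_j^{(k)} \hat v_j^{(k)} = \frac{s_j^{(k)}}{m_k Q_j(x_j)}, \qquad y^{\A_k} = \frac{w_k}{m_k},
\]
except that it has no cap $w \leq m$ when $\A_k \neq \varnothing$.
The cap can bind only in the last pass, where Lemma~\ref{lem:quota} gives $s^{(K)} = m_K P^{\A_K}(x)$.
It therefore shortens the proof without changing the output.
\end{remark}

\subsection{Special Cases}

Fixed prices are the case $\underline{x} = \overline{x}$ of Theorem~\ref{thm:main}.

Suppose instead that all products must be offered at all times.
Add to (\ref{eqn:rp2}) the linear constraints $d_j \geq Q_j(\overline{x}_j) v_j$.
On $\C$, these are equivalent to the additional cone constraints in problem $(\mathsf{RP}_3)$ of \citet{ks2022}.
Every $z^{\J}(x)$ satisfies them, and hence so does the mean of every policy that always offers $\J$.
Conversely, take a feasible point $(v,d,u)$, with prices $x$ from (\ref{eqn:price}).
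Since $Q_j(\overline{x}_j) v_j \leq d_j \leq Q_j(x_j) v_j$, there is $x_j' \in [x_j, \overline{x}_j]$ with $d_j = Q_j(x_j') v_j$.
Uniqueness in (\ref{eqn:system}) gives $P^{\J}(x') = d$, and the revenues satisfy $x_j' d_j \geq u_j$.
An optimal solution of the modified program thus yields optimal constant prices $x'$.

%--------------------------------------------------
\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the theorem of \citet{ks2022} on joint price and assortment decisions under the MC model.
The mean of every policy lies in $\C$ because $\C$ is compact and convex.
Every point of $\C$ is reached by selling to quota at constant prices, because visits are an affine and nonincreasing function of sales.
These two facts give the conic reformulation, the optimality of constant prices, and the optimality of a constant assortment in the absence of resource constraints.

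%--------------------------------------------------
\begin{thebibliography}{12}

\bibitem[Barbier et~al.(2018)]{bacs2018}
T.~Barbier, M.~Anjos, F.~Cirinei, and G.~Savard.
\newblock Product-closing approximation for ranking-based choice network revenue management.
\newblock arXiv:1805.10537, 2018.

\bibitem[Blanchet et~al.(2016)]{bgg2016}
J.~Blanchet, G.~Gallego, and V.~Goyal.
\newblock A Markov chain approximation to choice modeling.
\newblock \emph{Operations Research}, 64(4):886--905, 2016.

\bibitem[Dong et~al.(2019)]{dst2019}
J.~Dong, A.~S. Simsek, and H.~Topaloglu.
\newblock Pricing problems under the Markov chain choice model.
\newblock \emph{Production and Operations Management}, 28(1):157--175, 2019.

\bibitem[Feinberg and Rothblum(2012)]{fr2012}
E.~A. Feinberg and U.~G. Rothblum.
\newblock Splitting randomized stationary policies in total-reward Markov decision processes.
\newblock \emph{Mathematics of Operations Research}, 37(1):129--153, 2012.

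\bibitem[Feldman and Topaloglu(2017)]{ft2017}
J.~B. Feldman and H.~Topaloglu.
\newblock Revenue management under the Markov chain choice model.
\newblock \emph{Operations Research}, 65(5):1322--1342, 2017.

\bibitem[Feng et~al.(2025)]{fns2025}
Y.~Feng, R.~Niazadeh, and A.~Saberi.
\newblock Near-optimal Bayesian online assortment of reusable resources.
\newblock arXiv:2512.06997, 2025.

\bibitem[Gallego and van Ryzin(1994)]{gvr1994}
G.~Gallego and G.~van Ryzin.
\newblock Optimal dynamic pricing of inventories with stochastic demand over finite horizons.
\newblock \emph{Management Science}, 40(8):999--1020, 1994.

\bibitem[Goyal et~al.(2020)]{giu2020}
V.~Goyal, G.~Iyengar, and R.~Udwani.
\newblock Asymptotically optimal competitive ratio for online allocation of reusable resources.
\newblock arXiv:2002.02430, 2020.

\bibitem[Kleywegt and Shao(2022)]{ks2022}
A.~J. Kleywegt and H.~Shao.
\newblock Revenue management under the Markov chain choice model with joint price and assortment decisions.
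\newblock arXiv:2204.04774, 2022.

\bibitem[Shao and Kleywegt(2020)]{sk2020}
H.~Shao and A.~J. Kleywegt.
\newblock Tractable profit maximization over multiple attributes under discrete choice models.
\newblock arXiv:2007.09193, 2020.

\bibitem[Sun et~al.(2024)]{sus2024}
S.~Sun, R.~Udwani, and Z.-J.~M. Shen.
\newblock A unified algorithmic framework for dynamic assortment optimization under MNL choice.
\newblock arXiv:2404.03604, 2024.

\bibitem[Zhang et~al.(2025)]{zmt2025}
J.~Zhang, W.~Ma, and H.~Topaloglu.
\newblock Leveraging the degree of dynamic substitution in assortment and inventory planning.
\newblock \emph{Operations Research}, 73(3):1248--1259, 2025.

\end{thebibliography}

%--------------------------------------------------
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:set}}
\label{app:set}

\begin{proof}
The equality constraint of (\ref{eqn:sp3}) is $v = H(d)$, and both descriptions require $d \geq 0$.
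If $d_j > 0$, put $x_j = u_j/d_j$.
The bounds on $u_j$ then say that $x_j \in [\underline{x}_j, \overline{x}_j]$.
The cone constraint says that $v_j > 0$ and $\beta_j x_j - \alpha_j \leq \ln(v_j/d_j)$, which is equivalent to $d_j \leq Q_j(x_j) v_j$.
If $d_j = 0$, both descriptions say that $u_j = 0$ and $v_j \geq 0$, whatever the value of $x_j$.
This proves the equivalence and (\ref{eqn:price}).

Each $z^{\A}(x)$ satisfies (\ref{eqn:plan}) by (\ref{eqn:system}).
The set $\C$ is closed and convex because $\Kexp$ is.
It is bounded because (\ref{eqn:plan}) gives $0 \leq d \leq v \leq H(0)$ and $u_j = x_j d_j$ with $x \in \X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quota}}
\label{app:quota}

\begin{proof}
The algorithm keeps $s \geq 0$ and never increases it.
In Step 1, $P_j^{\A_k}(x) > 0$ only if $s_j > 0$, so $w_k > 0$.
By the maximality of $w_k$, each pass reduces either $m$ or some positive component of $s$ to zero.
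Hence the assortments strictly decrease, $K \leq J+1$, and $\sum_k w_k = 1$.

Let $(\tilde v, \tilde d, \tilde u) := \sum_k w_k z^{\A_k}(x)$.
The final value of $s$ is $d - \tilde d$, so $\tilde d \leq d$.
Since $H$ is affine and nonincreasing,
\[
\tilde v \ = \ H(\tilde d) \ \geq \ H(d) \ = \ v .
\]
Suppose that $\tilde d_j < d_j$ for some $j$.
Then $s_j$ stayed positive, so $j$ belongs to every $\A_k$, and
\[
\tilde d_j \ = \ Q_j(x_j) \, \tilde v_j \ \geq \ Q_j(x_j) \, v_j \ \geq \ d_j ,
\]
a contradiction.
Therefore $\tilde d = d$, which gives $\tilde v = H(d) = v$ and $\tilde u_j = x_j d_j = u_j$ for all $j$.
\end{proof}

\end{document}
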